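# A Sharp Coupling Bound for Decentralized Fixed Modes of Linear Systems with Output Control Vector Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Ugrinovskii showed that an output control vector Lyapunov function (OCVLF) with the small control property yields a continuous decentralized stabilizer. We determine how far this conclusion can be strengthened, for linear time-invariant plants, to the existence of a linear stabilizer. If such a plant has an OCVLF and its interconnections are multiplied by $\kappa$ with $|\kappa|\le\sqrt\pi/2$, then the resulting plant is stabilizable by a linear time-invariant decentralized dynamic controller. The constant is sharp. For every $\kappa_0\in(\sqrt\pi/2,1]$ we construct a plant with two subsystems that has one OCVLF and one Lipschitz static decentralized stabilizer for all $\kappa\in[0,1]$. At $\kappa=\kappa_0$, no finite-dimensional time-invariant decentralized controller that is continuous, and differentiable at the origin, stabilizes it. We also prove that any OCVLF excludes fixed modes $\lambda$ with $|\operatorname{Im}\lambda|\le\operatorname{Re}\lambda$. A quadratic OCVLF excludes all unstable fixed modes, whereas a polynomial one need not.

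*Keywords:* Decentralized control, control vector Lyapunov function, fixed modes, nonlinear versus linear control

## 1. Introduction

Two classical tools are available for the decentralized stabilization of interconnected systems. One is the vector Lyapunov function [3, 17], which combines estimates for the subsystems through a comparison system. The other is the theory of fixed modes [1, 20], which decides exactly when a linear plant can be stabilized by a linear time-invariant decentralized controller. The first tool uses only bounds on the interconnection signals and is usually regarded as the more conservative one.

Control versions of vector Lyapunov functions were developed in [9, 11]. Building on the scalar theory in [19], Xu and Ugrinovskii [21] introduced the output control vector Lyapunov function (OCVLF). Their Theorems 4 and 5 turn an OCVLF into local feedback laws that are smooth away from zero, and continuous at zero under a small control property. It is natural to ask whether the singularity at zero can be removed, at least when the plant is linear and dynamic controllers are allowed. This leads to the question of whether a plant with an OCVLF can have an unstable fixed mode.

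Two lines of earlier work are closest to this question. First, some fixed modes can be removed by time-varying controllers [2, 7], which let the stations signal through the plant; see [13] for the signalling viewpoint. Those results do not provide a vector Lyapunov function. Second, nonlinear controllers can outperform linear ones for uncertain linear plants [4, 14] and in peak-to-peak disturbance rejection [18]; see also the chapter on nonlinear versus linear control in [15]. There the advantage concerns robustness or performance, and each individual plant can still be stabilized linearly. We know of no earlier result that quantifies what a general vector Lyapunov function implies about fixed modes.

We answer the question with a sharp constant. An OCVLF excludes unstable fixed modes once the interconnections are scaled by a factor of at most $\sqrt\pi/2\approx0.886$. This holds for any number of subsystems of any dimensions, without convexity, symmetry or the small control property. For every larger factor up to $1$, it fails for some plant with two subsystems. In particular, the continuity in [21, Theorem 5] cannot be improved to differentiability at the origin, even for linear plants and dynamic controllers.

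The constant comes from the fact that a signal bounded by $1$ can have a first harmonic of amplitude $4/\pi$. A subsystem that cannot observe an oscillatory mode must pass on a pure sinusoid unchanged. A subsystem that cannot control the mode must preserve only the first harmonic, and may lower the peak by reshaping the waveform. A loop through both subsystems crosses the coupling twice, which suggests the threshold $\kappa^2=\pi/4$.

Section 2 states the problem. Section 3 proves the bound and gives a general construction of plants with an OCVLF and an unstable fixed mode. Section 4 applies the construction twice, to obtain sharpness and to obtain a polynomial OCVLF. Section 5 lists what remains open.

*Notation & Definition:* The imaginary unit is $\mathrm i$. We regard $\mathbb C^n$ as a real Euclidean space with $\langle a,b\rangle=\operatorname{Re}a^*b$ and norm $\|\cdot\|$. The symbols $\preceq$ and $\prec$ denote componentwise inequalities, $t_+=\max(t,0)$, and $\operatorname{co}$ is the convex hull. For a compact convex neighborhood $Z$ of the origin, $h_Z(v)=\max_{a\in Z}\langle v,a\rangle$ is its support function, $g_Z(a)=\min\{t\ge0:a\in tZ\}$ is its gauge, and $Z^\circ=\{h_Z\le1\}$ is its polar. A map $f$ is *homogeneous* if $f(tx)=tf(x)$ for $t\ge0$. A map $\Lambda$ is *quasimonotone* if $\Lambda_i(z)\le\Lambda_i(z')$ whenever $z\preceq z'$ and $z_i=z_i'$. A maximum over an empty index set is zero.

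## 2. Problem Formulation

Let $\mathscr S(\kappa)$ be the real linear system composed of the subsystems

$$
\mathscr S_i:\quad \dot x_i=A_{ii}x_i+\kappa\sum_{j\ne i}A_{ij}x_j+B_iu_i,\qquad y_i=C_ix_i,\qquad i=1,\dots,N. \tag{1}
$$

Here $x_i\in\mathbb R^{n_i}$, $x=(x_1,\dots,x_N)\in\mathbb R^n$, and $\kappa\in\mathbb R$ is the coupling strength. We write $A_\kappa$ for the state matrix. A decentralized controller has the form

$$
\dot x_i^c=\Phi_i(x_i^c,y_i),\qquad u_i=\Gamma_i(x_i^c,y_i),\qquad i=1,\dots,N, \tag{2}
$$

where each $x_i^c$ has any finite dimension, possibly zero. We call the controller *regular* if the maps $\Phi_i,\Gamma_i$ are continuous, vanish at the origin and are differentiable there. We call it *linear* if these maps are linear. To stabilize means to make the closed-loop origin locally asymptotically stable.

**Problem 1** (Regular decentralized stabilization). Find all $\kappa_0\in[0,1]$ with the following property: for every system (1) such that $\mathscr S(1)$ has an OCVLF, some regular controller (2) stabilizes $\mathscr S(\kappa_0)$.

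**Remark 1.** If the feedback laws of [21] could always be made differentiable at zero, then $\kappa_0=1$ would have this property. Problem 1 asks how much coupling has to be given up for such an improvement. The controller may depend on $\kappa_0$ and need not be compatible with the given OCVLF.

## 3. Fixed Modes of Systems with an OCVLF

### 3.1. Preliminaries

We first specialize Definitions 2 and 3 of [21] to the system (1). Let $S_\rho=\{x:\|x\|\le\rho\}$, where $\rho>0$.

**Definition 1.** Let $V(x)=(V_1(x_1),\dots,V_N(x_N))$ be $C^1$ on $S_\rho$. Let $\Lambda:\mathbb R^N_+\to\mathbb R^N$ be Lipschitz and quasimonotone, with $\Lambda(0)=0$. Then $V$ is an *OCVLF* for $\mathscr S(\kappa)$ if the following hold for each $i$.

1. $V_i$ is positive definite.
2. For every $y_i$ there is $u_i$, with $u_i=0$ when $y_i=0$, such that
$$
\nabla V_i(x_i)^\top\big((A_\kappa x)_i+B_iu_i\big)<\Lambda_i(V(x))\quad\text{for all }x\in S_\rho\setminus\{0\}\text{ with }C_ix_i=y_i. \tag{3}
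$$
3. The origin of the comparison system $\dot z=\Lambda(z)$ on $\mathbb R^N_+$ is asymptotically stable.

The *small control property* holds if, for $y_i\neq0$, one can choose $\|u_i\|$ below a continuous positive definite function of $y_i$.

In [21] the codomain of $\Lambda$ is printed as $\mathbb R^N_+$. The stability requirement and the examples there show that $\mathbb R^N$ is intended.

A *fixed mode* of $\mathscr S(\kappa)$ is a number $\lambda\in\mathbb C$ that is a closed-loop eigenvalue under every static linear controller (2). It is *unstable* if $\operatorname{Re}\lambda\ge0$. For $I\subset\{1,\dots,N\}$, let $X_I(\lambda)$ be the complex space of all $x\in\mathbb C^n$ such that

$$
\begin{aligned}
&(A_\kappa x)_i-\lambda x_i\in\operatorname{im}B_i &&\text{for } i\in I,\\
&(A_\kappa x)_j=\lambda x_j,\quad C_jx_j=0 &&\text{for } j\notin I.
\end{aligned} \tag{4}
$$

We need four lemmas, of which the first two are known. Lemma 1 combines the theorem of Wang and Davison [20] with the rank test of Anderson and Clements [1], written in terms of the kernel of their matrix. Lemma 2 is the theorem of Krein, Krasnosel'skii and Milman [10] (see also [16, Chapter II]), combined with the Hahn–Banach theorem. Lemmas 3 and 4 extract from an OCVLF the geometric information used later.

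**Lemma 1.** A fixed mode is a closed-loop eigenvalue under every linear controller (2). A stabilizing linear controller exists if and only if there is no unstable fixed mode. Moreover, $\lambda$ is a fixed mode if and only if, for some $I$,

$$
\dim_{\mathbb C}X_I(\lambda)>\sum_{i\in I}\operatorname{rank}B_i. \tag{5}
$$

**Lemma 2.** Let $H=-H$ be a compact convex neighborhood of the origin in a Euclidean space, and let $X,R$ be subspaces with $\dim X>\dim R$. Then there are $x\in X\cap H$ and a nonzero $\ell\perp R$ with $\langle\ell,x\rangle=h_H(\ell)$.

**Lemma 3.** Suppose that $\mathscr S(1)$ has an OCVLF. There are compact neighborhoods $\Omega_i$ of the origin in $\mathbb R^{n_i}$, smooth maps $\phi_i$, and $\delta>0$ such that $\Omega_i$ is forward invariant for

$$
\dot x_i=A_{ii}x_i+B_i\phi_i(C_ix_i)+(1+\delta)\sum_{j\ne i}A_{ij}w_j(t)+d(t) \tag{6}
$$

under all measurable inputs with $w_j(t)\in\operatorname{co}\Omega_j$ and $\|d(t)\|\le\delta$. If $V_i$ is a quadratic form, then $\Omega_i$ is an ellipsoid centered at the origin.

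*Proof.* We start with a covering argument from small-gain theory [6]. If $z\succeq0$ and $\Lambda(z)\succeq0$, then by the comparison principle the solution starting at $z$ stays $\succeq z$. Asymptotic stability rules this out for small $z\ne0$. Hence, for small $\varepsilon>0$, the relatively open sets $O_i=\{\Lambda_i<0\}$ cover the simplex $\{z\succeq0:\sum_i z_i=\varepsilon\}$.

Quasimonotonicity gives $\Lambda_i(z)\ge0$ when $z_i=0$, so $O_i$ misses that face. By the Knaster–Kuratowski–Mazurkiewicz lemma for open sets, the $O_i$ have a common point $z$. It satisfies $z\succ0$ and $\Lambda(z)\prec0$.

Take $\varepsilon$ so small that $V_i>\varepsilon$ on the sphere $\|x_i\|=\rho/\sqrt N$, and put

$$
\Omega_i=\{x_i:\|x_i\|\le\rho/\sqrt N,\ V_i(x_i)\le z_i\},\qquad 
\Sigma_i=\Big\{x\in\prod_j\Omega_j:V_i(x_i)=z_i\Big\}.
$$

The set $\Sigma_i$ is a compact subset of $S_\rho\setminus\{0\}$, and $\Lambda_i(V(x))\le\Lambda_i(z)<0$ on it. By (3), for each $y_i$ some $u_i$ makes $\dot V_i$ negative on $\{x\in\Sigma_i:C_ix_i=y_i\}$. By compactness, the same $u_i$ works for all nearby outputs. As in [21], a partition of unity, which here is finite, gives a smooth $\phi_i$ with

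$$
\nabla V_i(x_i)^\top\big((A_1x)_i+B_i\phi_i(C_ix_i)\big)<0\qquad\text{on }\Sigma_i .
$$

The left side is affine in each $x_j$, $j\ne i$, so the inequality extends to $x_j\in\operatorname{co}\Omega_j$. By compactness, for small $\delta$ we have $\dot V_i<0$ along (6) on a neighborhood of $\Omega_i\cap\{V_i=z_i\}$, for all admissible inputs. No solution can therefore leave $\Omega_i$. ∎

Define the symmetric convex bodies

$$
K_i=\tfrac12(\operatorname{co}\Omega_i-\operatorname{co}\Omega_i),
$$

and let $\|\cdot\|_i$ be the norm with unit ball $K_i$. Given $\lambda$ with $\operatorname{Re}\lambda\ge0$, put

$$
\nu_i(c)=\sup_{t\le0}\|\operatorname{Re}(e^{\lambda t}c)\|_i,\qquad c\in\mathbb C^{n_i}.
$$

**Lemma 4.** Suppose that $\mathscr S(1)$ has an OCVLF.

(a) Let $B_i^\top v=0$, let $a\in K_i$ satisfy $v^\top a=h_{K_i}(v)$, and let $b_j\in K_j$ for $j\neq i$. Then
$$
v^\top\Big(A_{ii}a+\sum_{j\ne i}A_{ij}b_j\Big)\le-\delta\|v\|.
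$$

(b) If $|\kappa|\le1$, $\operatorname{Re}\lambda\ge0$ and $x\in X_I(\lambda)$, then
$$
\max_{j\notin I}\nu_j(x_j)\le|\kappa|\max_{i\in I}\nu_i(x_i).
$$

*Proof.* (a) We may assume $v\neq0$. Write $a=\frac12(a^+-a^-)$ and $b_j=\frac12(b_j^+-b_j^-)$, with $a^\pm\in\operatorname{co}\Omega_i$ and $b_j^\pm\in\operatorname{co}\Omega_j$. Then $a^\pm$ is a convex combination of maximizers of $\pm v^\top x_i$ over $\Omega_i$.

Start (6) at any such maximizer, with the constant inputs $w_j=b_j^\pm/(1+\delta)$ and $d=\pm\delta v/\|v\|$. Invariance gives $\pm v^\top\dot x_i(0)\le0$, and the control term drops out. Taking convex combinations, we obtain

$$
\pm v^\top\Big(A_{ii}a^\pm+\sum_{j\ne i}A_{ij}b_j^\pm\Big)\le-\delta\|v\|.
$$

The average of these two inequalities is (a).

(b) Fix $j\notin I$, and suppose first that $|\kappa|\nu_i(x_i)\le1+\delta$ for $i=1,\dots,N$. Choose $\varepsilon>0$ with $2\varepsilon\|x_j\|\le\delta$, and put $\tilde x(t)=\operatorname{Re}(e^{(\lambda+\varepsilon)t}x)$ for $t\le0$. By (4),

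$$
\dot{\tilde x}_j=A_{jj}\tilde x_j+\kappa\sum_{i\ne j}A_{ji}\tilde x_i+\varepsilon\tilde x_j,\qquad C_j\tilde x_j=0 .
$$

Since $\kappa\tilde x_i(t)\in(1+\delta)K_i$, there are measurable selections $w_i^\pm(t)\in\operatorname{co}\Omega_i$ with $2\kappa\tilde x_i=(1+\delta)(w_i^+-w_i^-)$.

Let $x^-$ solve the $j$th equation (6) on $[-T,0]$ with the inputs $w_i^-$ and $d=0$, and with $x^-(-T)=0$. The function $x^+=x^-+2\tilde x_j$ has the same output as $x^-$. It therefore solves (6) with the inputs $w_i^+$ and $d=2\varepsilon\tilde x_j$. For large $T$ we have $x^+(-T)\in\Omega_j$. Both solutions then stay in $\Omega_j$, so

$$
\operatorname{Re}x_j=\tfrac12\big(x^+(0)-x^-(0)\big)\in K_j.
$$

The same argument applies to $e^{\lambda t}x$ for each $t\le0$. Hence $\nu_j(x_j)\le1$.

By scaling, every $x\in X_I(\lambda)$ satisfies $(1+\delta)\nu_j(x_j)\le|\kappa|\max_{1\le i\le N}\nu_i(x_i)$ for $j\notin I$. If the maximum on the right is positive, it can only be attained in $I$, because $|\kappa|\le1$. This gives (b). ∎

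### 3.2. Excluding Fixed Modes using an OCVLF

**Theorem 5.** Suppose that $\mathscr S(1)$ has an OCVLF $V$. Let $|\kappa|\le1$, and let $\lambda$ be an unstable fixed mode of $\mathscr S(\kappa)$. Then

(i) $|\kappa|>\sqrt\pi/2$;

(ii) $|\operatorname{Im}\lambda|>\operatorname{Re}\lambda$;

(iii) at least one $V_i$ is not a quadratic form.

*Proof.* Choose $I$ satisfying (5), and write $X=X_I(\lambda)$. If $x\in X$ has $x_i=0$ for all $i\in I$, then Lemma 4(b), applied to $x$ and to $\mathrm ix$, gives $x=0$. Thus $I\neq\emptyset$, and $X$ projects injectively into $\prod_{i\in I}\mathbb C^{n_i}$. By (5), the image has larger dimension than $R=\prod_{i\in I}\operatorname{im}B_i$.

Let $H_j\subset\mathbb C^{n_j}$, $j\in I$, be any symmetric compact convex neighborhoods of the origin. Apply Lemma 2 to their product, and select a nonzero block of $\ell$. This gives $x\in X$, $i\in I$ and $\ell_i\ne0$ with

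$$
x_j\in H_j\ \ (j\in I),\qquad B_i^\top\ell_i=0,\qquad\langle\ell_i,x_i\rangle=h_{H_i}(\ell_i). \tag{7}
$$

*Proof of (i).* Assume that $\kappa^2\le\pi/4$. For $j=1,\dots,N$, let $H_j$ be the set of first harmonics of $K_j$-valued signals:

$$
H_j=\Big\{\hat a=\frac1\pi\int_0^{2\pi}e^{-\mathrm i\theta}a(\theta)\,d\theta\ :\ a:[0,2\pi]\to K_j\text{ measurable}\Big\}.
$$

This set is convex, is compact by weak-$*$ compactness, and is invariant under multiplication by complex numbers of modulus at most one. Since $\int_0^{2\pi}|\cos\theta|\,d\theta=4$, and since $a(\theta)=\operatorname{Re}(e^{\mathrm i\theta}c)$ has $\hat a=c$, we have

$$
\operatorname{Re}H_j\subset\frac4\pi K_j,\qquad \{c:\operatorname{Re}(e^{\mathrm i\theta}c)\in K_j\text{ for all }\theta\}\subset H_j. \tag{8}
$$

Take $x,i,\ell_i$ as in (7). We claim that $\kappa x_j\in H_j$ for every $j$. This is clear for $j\in I$. For these indices, the first inclusion in (8) also gives $\nu_j(e^{\mathrm i\theta}x_j)\le4/\pi$ for all $\theta$. For $j\notin I$, Lemma 4(b) applied to $e^{\mathrm i\theta}x$ then gives

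$$
\|\operatorname{Re}(e^{\mathrm i\theta}\kappa x_j)\|_j\le 4\kappa^2/\pi\le1 .
$$

The second inclusion in (8) proves the claim.

We can therefore write $x_i=\hat a$ and $\kappa x_j=\hat b_j$, with $a(\theta)\in K_i$ and $b_j(\theta)\in K_j$. Put $v(\theta)=\operatorname{Re}(e^{\mathrm i\theta}\ell_i)$. Then $B_i^\top v(\theta)=0$, and every bounded measurable real signal $f$ satisfies

$$
\langle\ell_i,\hat f\rangle=\frac1\pi\int_0^{2\pi}v(\theta)^\top f(\theta)\,d\theta .
$$

The maximality in (7) forces $v(\theta)^\top a(\theta)=h_{K_i}(v(\theta))$ for almost all $\theta$, since otherwise $a$ could be improved on a set of positive measure. Apply Lemma 4(a) at these $\theta$ and integrate. The result is

$$
\langle\ell_i,(A_\kappa x)_i\rangle<0 .
$$

On the other hand, $\operatorname{Re}(e^{\mathrm i\theta}\ell_i^*x_i)$ is maximal at $\theta=0$, so $\ell_i^*x_i$ is real and nonnegative. By (4),

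$$
\langle\ell_i,(A_\kappa x)_i\rangle=\operatorname{Re}(\lambda\,\ell_i^*x_i)\ge0 .
$$

This contradiction proves (i).

For the other two parts, we show that there are no $x\in X$, $i\in I$ and real $v\ne0$ with

$$
\nu_j(x_j)\le1\ \ (j\in I),\qquad B_i^\top v=0,\qquad v^\top\operatorname{Re}x_i=h_{K_i}(v). \tag{9}
$$

Indeed, Lemma 4(b) would give $\operatorname{Re}x_j\in K_j$ for all $j$. Then (4) and Lemma 4(a) would give $v^\top\operatorname{Re}(\lambda x_i)=v^\top(A_\kappa\operatorname{Re}x)_i<0$. Hence $v^\top\operatorname{Re}(e^{\lambda t}x_i)>h_{K_i}(v)$ for small $t<0$, contrary to $\nu_i(x_i)\le1$.

*Proof of (ii).* Assume that $\lambda=\sigma+\mathrm i\omega$ with $|\omega|\le\sigma$. Use (7) with $H_j=K_j+\mathrm iK_j$. After multiplying both $x$ and $\ell_i$ by $\mathrm i$ if necessary, we have $v=\operatorname{Re}\ell_i\ne0$. Since $H_i$ is a product, $v^\top\operatorname{Re}x_i=h_{K_i}(v)$. For $j\in I$ and $t\le0$,

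$$
\|\operatorname{Re}(e^{\lambda t}x_j)\|_j\le e^{\sigma t}(|\cos\omega t|+|\sin\omega t|)\le e^{-\sigma|t|}(1+\sigma|t|)\le1 .
$$

Thus (9) holds, which is impossible.

*Proof of (iii).* Assume that all $V_j$ are quadratic forms. Then $K_j=\{a:a^\top P_ja\le1\}$ with $P_j$ positive definite. By (5), some nonzero $x\in X$ satisfies $B_j^\top P_jx_j=0$ for all $j\in I$. Multiply $x$ by a complex number so that, for some $i\in I$,

$$
\max_{j\in I}\max_\theta\|\operatorname{Re}(e^{\mathrm i\theta}x_j)\|_j=\|\operatorname{Re}x_i\|_i=1 .
$$

Then (9) holds with $v=P_i\operatorname{Re}x_i$, which is again impossible. ∎

**Remark 2.** Theorem 5 also limits dynamic designs based on an OCVLF. Adjoin to each subsystem any number of integrators that are locally actuated and locally measured. Both sides of (5) grow by the same amount, so the fixed modes are unchanged. Hence a plant with a fixed mode in the sector $|\operatorname{Im}\lambda|\le\operatorname{Re}\lambda$ has no OCVLF even after such an extension.

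### 3.3. Constructing Systems with an OCVLF and an Unstable Fixed Mode

Fix $p\ge3$, and let $\zeta\in\mathbb C^p$ have the entries $\zeta_k=e^{2\pi\mathrm ik/p}$. Define $E:\mathbb C^p\to\mathbb C$ and $F:\mathbb C\to\mathbb R^p$ by

$$
Ea=\sum_{k=1}^p\zeta_ka_k,\qquad Fc=\frac2p\operatorname{Re}(c\bar\zeta)=\frac1p(c\bar\zeta+\bar c\zeta).
$$

Since $\sum_k\zeta_k^2=0$, we have $EFc=c$. Given $\kappa_0\in(0,1]$ and $\lambda=\sigma+\mathrm i\omega$ with $\sigma\ge0$ and $\omega>0$, put $\beta=(1+\lambda)^2/\kappa_0^2$. Consider

$$
\mathscr S_1:\ \begin{cases}\dot\eta=\lambda\eta+w-\dfrac\kappa p\,\bar\zeta\,\xi\\ \dot w=u_1\\ y_1=(\eta,w)\end{cases}
\qquad
\mathscr S_2:\ \begin{cases}\dot a=-a+\kappa w\\ \dot\xi=-\xi+\beta(Ea+u_2)\\ y_2=a-FEa\end{cases} \tag{10}
$$

where $\eta\in\mathbb C^p$, $w,a,u_1\in\mathbb R^p$ and $\xi,u_2\in\mathbb C$. In real coordinates this is a system (1) with $N=2$ and $n=4p+2$.

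The first station will keep $w$ in a multiple of a polytope $Z$. The second station does not measure $Ea$, but it can use the shape of $Z$ to cancel part of it. The next condition quantifies both tasks.

**Condition 1.** There are a bounded polytope $Z=\{a\in\mathbb R^p:b_k^\top a\le1,\ k=1,\dots,L\}$, with one inequality for each facet, numbers $r,s>0$, and a continuous homogeneous map $m:\mathbb R^p\to\mathbb C$ such that

(i) $m(a+Fc)=m(a)+c$ and $|m(a)|\le r\,g_Z(a)$ for all $a\in\mathbb R^p$ and $c\in\mathbb C$;

(ii) for all $\eta\in\mathbb C^p$,
$$
h_{\rm av}(\eta):=\frac1{2\pi}\int_0^{2\pi}h_Z\big(\operatorname{Re}(e^{\mathrm i\theta}\eta)\big)\,d\theta\ge\frac sp|E\eta| .
$$

We first construct a storage function for $\mathscr S_1$. The construction uses first-order averaging, followed by the smoothing of a convex gauge and a gradient feedback in the manner of Blanchini and Miani [5].

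**Lemma 6.** Let Condition 1(ii) hold, and let $\omega>0$ and $0<\tau<s$. There are constants $\gamma,\alpha,\sigma_0>0$ and a convex, homogeneous, positive definite function $W(\eta,w)\ge g_Z(w)$, of class $C^2$ away from the origin, with the following property. For $0\le\sigma\le\sigma_0$ and $u_1=-\gamma W\nabla_wW$,

$$
\dot W\le-\alpha W\qquad\text{whenever }W>0\text{ and }|\kappa\xi|\le\tau W. \tag{11}
$$

If $Z=-Z$, then $W$ can be chosen so that one of its even powers is a polynomial.

*Proof.* Put $f(\eta,w,d)=\mathrm i\omega\eta+w-\bar\zeta d/p$, where $d\in\mathbb C$ stands for $\kappa\xi$.

*Step 1: averaging.* On the unit sphere of $\mathbb C^p$, the function $h_{\rm av}$ is continuous and positive. Hence, for some $\delta_0>0$,

$$
h_{\rm av}(\eta)-\frac\tau p|E\eta|\ge(1-\tau/s)h_{\rm av}(\eta)\ge2\delta_0 .
$$

By a partition of unity, there is a smooth map $\psi$ from the sphere into $Z$ with

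$$
G(\eta):=-\langle\eta,\psi(\eta)\rangle\ge h_Z(-\operatorname{Re}\eta)-\delta_0 .
$$

If $Z=-Z$, replace $\psi$ by its odd part, which has the same properties. The mean $G_{\rm av}(\eta)$ of $G(e^{\mathrm i\theta}\eta)$ over $\theta$ is at least $\frac\tau p|E\eta|+\delta_0$. Define

$$
\chi(\eta)=\frac1{2\pi\omega}\int_0^{2\pi}\theta\,G(e^{\mathrm i\theta}\eta)\,d\theta,
$$

and extend $\psi,G,G_{\rm av},\chi$ to $\eta\ne0$ as functions constant on rays. Integration by parts gives $\langle\nabla\chi,\mathrm i\omega\eta\rangle=G-G_{\rm av}$.

For small $\varepsilon>0$, let $U(\eta)=\varepsilon\|\eta\|e^{\varepsilon\chi(\eta)}$, with $U(0)=0$. On $\{U=1\}$ we have, uniformly,

$$
\|\eta\|^{-1}=\varepsilon+O(\varepsilon^2),\qquad\nabla U=\frac{\eta}{\|\eta\|^2}+\varepsilon\nabla\chi,\qquad\nabla\chi=O(\varepsilon).
$$

Also $\langle\eta,\mathrm i\omega\eta\rangle=0$ and $|\langle\eta,\bar\zeta d\rangle|\le|E\eta||d|$. For $U(\eta)=1$ and $|d|\le\tau$, it follows that

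$$
\begin{aligned}
\langle\nabla U,f(\eta,\psi(\eta),d)\rangle&\le\varepsilon(G-G_{\rm av})+\varepsilon\Big(-G+\frac{\tau|E\eta|}{p\|\eta\|}\Big)+O(\varepsilon^2)\\
&\le-\delta_0\varepsilon+O(\varepsilon^2).
\end{aligned} \tag{12}
$$

Fix $\varepsilon$ so that this is negative.

*Step 2: a convex body.* Let $Q$ be the convex hull of $\{(\eta,\psi(\eta)):U(\eta)=1\}$ and a closed ball about the origin contained in $\{U(\eta)<1,\ w\in Z\}$. Then $g_Q(\eta,w)\ge g_Z(w)$. We claim that

$$
\langle\ell,f(x,d)\rangle<0\quad\text{if }\ell\ne0,\ |d|\le\tau,\text{ and }x\text{ maximizes }\langle(\ell,0),\cdot\rangle\text{ over }Q. \tag{13}
$$

The maximum of $\langle\ell,\cdot\rangle$ over $\{U\le1\}$ is attained only at points with $U=1$, and at such points $\ell$ is a positive multiple of $\nabla U$. Thus $x$ is a convex combination of points $(\eta,\psi(\eta))$ with $\eta$ of this kind. Since $f$ is affine in $x$, (13) follows from (12).

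*Step 3: smoothing.* For integers $l\ge2$, define

$$
W_l(x)=c_l\Big(\int_{Q^\circ}\langle v,x\rangle_+^{2l}\,dv\Big)^{1/(2l)} .
$$

These functions are convex, homogeneous, positive definite, and $C^2$ away from the origin. With $c_l=1$ they converge pointwise to $h_{Q^\circ}=g_Q$, hence uniformly on compact sets by convexity. We can therefore choose $c_l\to1$ so that $W_l\ge g_Q$. If $Z=-Z$, then $G$, $\chi$ and $U$ are even, so $Q=-Q$ and $W_l^{2l}$ is a polynomial.

For some $l$, the function $W=W_l$ satisfies

$$
\langle\nabla_\eta W(x),f(x,d)\rangle<0\quad\text{if }W(x)=1,\ \nabla_wW(x)=0,\ |d|\le\tau. \tag{14}
$$

Otherwise, take a violating pair $(x^l,d^l)$ for each $l$. The gradients $v^l=\nabla W_l(x^l)$ satisfy $\langle v^l,\cdot\rangle\le W_l$ and $\langle v^l,x^l\rangle=1$. Along a subsequence, $x^l\to x\in Q$, $d^l\to d$ and $v^l\to(\ell,0)$. In the limit, $\langle(\ell,0),\cdot\rangle\le g_Q$, $\langle(\ell,0),x\rangle=1$ and $\langle\ell,f(x,d)\rangle\ge0$. This contradicts (13).

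By (14) and compactness, there are $\gamma,\alpha>0$ such that

$$
\langle\nabla_\eta W,f\rangle-\gamma\|\nabla_wW\|^2\le-2\alpha\qquad\text{on }\{W=1,\ |d|\le\tau\}.
$$

Choose $\sigma_0>0$ with $\sigma_0|\langle\nabla_\eta W,\eta\rangle|\le\alpha$ on $\{W=1\}$. Homogeneity now gives (11). ∎

**Theorem 7.** Let Condition 1 hold, and let $\kappa_0\in(0,1]$ and $\omega>0$ satisfy

$$
(1+\omega^2)\,r<\kappa_0^2\,s. \tag{15}
$$

For all sufficiently small $\sigma\ge0$, the system (10) has the following properties.

(i) The number $\lambda=\sigma+\mathrm i\omega$ is a fixed mode of $\mathscr S(\kappa_0)$.

(ii) The systems $\mathscr S(\kappa)$, $0\le\kappa\le1$, have a common OCVLF, valid for every $\rho$. It has convex components, a linear comparison system and the small control property. If $Z=-Z$, its components can be chosen to be polynomials.

(iii) The continuous static feedback
$$
u_1=-\gamma W(y_1)\nabla_wW(y_1),\qquad u_2=m(y_2), \tag{16}
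$$
with $u_1=0$ at $y_1=0$, makes all these systems globally exponentially stable. It is globally Lipschitz if $m$ is.

*Proof.* (i) Let $\kappa=\kappa_0$. For $c\in\mathbb C$ and $\eta_0\in\mathbb C^p$, put

$$
w=F(ce^{\lambda t}),\qquad a=F\Big(\frac{\kappa_0ce^{\lambda t}}{1+\lambda}\Big),\qquad\xi=\frac{ce^{\lambda t}}{\kappa_0},\qquad\eta=e^{\lambda t}\eta_0+\frac{\bar c\,e^{\bar\lambda t}}{p(\bar\lambda-\lambda)}\,\zeta .
$$

Substitution shows that these functions solve (10) with $u_1=\dot w$, $u_2=0$ and $y_2=0$. Since $\omega\ne0$, each such solution equals $\operatorname{Re}(e^{\lambda t}x)$ in real coordinates for a unique $x\in\mathbb C^n$, and this $x$ belongs to $X_{\{1\}}(\lambda)$. The solutions form a real space of dimension $2p+2$. Hence

$$
\dim_{\mathbb C}X_{\{1\}}(\lambda)\ge p+1>\operatorname{rank}B_1,
$$

and Lemma 1 applies.

(ii) and (iii). By (15), there are $\tau\in(0,s)$ and $\mu\in(0,1)$ such that $|\beta|r\le\mu^3\tau$ for all small $\sigma\ge0$. Take $W$ from Lemma 6 for this $\tau$, and assume also that $\sigma\le\sigma_0$. Under (16), Condition 1(i) gives $Ea+u_2=m(y_2+FEa)=m(a)$, so that

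$$
\dot\xi=-\xi+\beta m(a).
$$

Define

$$
U_0=W,\qquad U_k=\mu(b_k^\top a)_+\ \ (1\le k\le L),\qquad U_{L+1}=\frac{|\xi|}{\mu\tau},\qquad M=\max_kU_k .
$$

Then $b_k^\top w\le g_Z(w)\le M$ and $|\beta m(a)|\le|\beta|rM/\mu\le\mu^2\tau M$. For $0\le\kappa\le1$, it follows that

$$
\dot U_k\le-U_k+\mu M\qquad\text{wherever }U_k>0,\quad k=1,\dots,L+1 .
$$

If $U_0\ge\mu M>0$, then $|\xi|\le\mu\tau M\le\tau W$, so (11) applies.

Let $\mu_1=(1+\mu)/2$, and decrease $\alpha$ so that $\alpha\le1-\mu/\mu_1$. For every $k=0,\dots,L+1$ we then have $\dot U_k\le-\alpha U_k$ wherever $U_k\ge\mu_1M>0$. Moreover, $\nabla W$ is bounded and $\|x\|$ is at most a constant multiple of $M$. Hence there is $\alpha_1>0$, independent of $\kappa\in[0,1]$, with $\dot U_k\le\alpha_1M$ wherever $U_k>0$.

For an integer $q\ge2$, each $U_k^q$ is $C^1$. Considering the cases $U_k\ge\mu_1M$ and $U_k<\mu_1M$ separately, we find that everywhere

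$$
\frac1q\frac d{dt}U_k^q\le-\alpha U_k^q+(\alpha+\alpha_1)\mu_1^{q-1}M^q .
$$

Choose $q$ with $(L+1)(\alpha+\alpha_1)\mu_1^{q-1}<\alpha/3$, and set

$$
V_1=U_0^q,\qquad V_2=\sum_{k=1}^{L+1}U_k^q .
$$

These are convex positive definite functions of the respective subsystem states, and $M^q\le V_1+V_2$. Therefore

$$
\dot V\prec\frac{\alpha q}{3}\begin{bmatrix}-2&1\\1&-2\end{bmatrix}V\qquad\text{for all }x\ne0\text{ and }\kappa\in[0,1]. \tag{17}
$$

The matrix is Hurwitz and has nonnegative off-diagonal entries. The laws (16) are continuous and homogeneous, so $\|u_i\|$ is at most a constant multiple of $\|y_i\|$. This verifies Definition 1 and the small control property.

If $Z=-Z$, the vectors $b_k$ come in opposite pairs. Taking $q$ to be a multiple of the even exponent in Lemma 6 then makes $V_1$ and $V_2$ polynomials.

By (17), $V_1+V_2$ decays exponentially along every solution. It is bounded above and below by positive multiples of $\|x\|^q$, which gives global exponential stability. Finally, $u_1$ is homogeneous and $C^1$ away from the origin, hence globally Lipschitz. ∎

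Example 1 below satisfies Condition 1 with a globally Lipschitz $m$ and with $r/s$ arbitrarily close to $\pi/4$. Together with the two preceding theorems, this solves Problem 1.

**Theorem 8.** (i) If $\mathscr S(1)$ has an OCVLF and $|\kappa|\le\sqrt\pi/2$, then some linear controller (2) stabilizes $\mathscr S(\kappa)$.

(ii) For every $\kappa_0\in(\sqrt\pi/2,1]$ there is a system (1) with $N=2$ such that no regular controller stabilizes $\mathscr S(\kappa_0)$. Nevertheless, the systems $\mathscr S(\kappa)$, $0\le\kappa\le1$, have a common OCVLF with the small control property and a common globally Lipschitz static decentralized stabilizer.

Thus the solution of Problem 1 is the interval $[0,\sqrt\pi/2]$.

*Proof.* Part (i) follows from Theorem 5(i) and Lemma 1.

For (ii), use Example 1 to satisfy Condition 1 with $r/s<\kappa_0^2$. Choose $\omega>0$ satisfying (15), and apply Theorem 7 with $\sigma>0$. Under a regular controller, the closed-loop vector field of $\mathscr S(\kappa_0)$ is continuous, and it is differentiable at the origin. Its Jacobian there is the closed-loop matrix of a linear controller (2). By Lemma 1, the Jacobian has the eigenvalue $\lambda$, with $\operatorname{Re}\lambda>0$. The origin is therefore unstable, by Lyapunov's linearization theorem. ∎

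**Remark 3.** The obstruction also affects coupling strengths near $\kappa_0$. Suppose that a linear controller (2) stabilizes $\mathscr S(\kappa)$ for the system in Theorem 8(ii). Its closed-loop $H_\infty$ gain from an additive state disturbance to $x$ is at least $1/\|A_\kappa-A_{\kappa_0}\|$, since otherwise the small-gain theorem would show that it stabilizes $\mathscr S(\kappa_0)$. This lower bound grows like $1/|\kappa-\kappa_0|$, while (17) is uniform in $\kappa\in[0,1]$.

## 4. Examples

We verify Condition 1 for two polytopes. A simplex gives the sharp constant used in Theorem 8. A cube shows that Theorem 5(iii) does not extend from quadratic forms to polynomials.

**Example 1.** Let $p\ge3$ and $\varepsilon>0$, and put

$$
\Delta=\Big\{a\succeq0:\sum_ka_k\le1\Big\},\qquad Z=\Big\{a:a_k\ge-\varepsilon\text{ for all }k,\ \sum_ka_k\le1\Big\}.
$$

We begin with Condition 1(ii). Since $Z\supset\Delta$, we have $h_Z(v)\ge v_k$ for each $k$. Fix $\theta_0$, and use the $k$th of these bounds on the arc $|\theta-\theta_0-2\pi k/p|\le\pi/p$. This gives

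$$
h_{\rm av}(\eta)\ge\frac{\sin(\pi/p)}\pi\operatorname{Re}(e^{\mathrm i\theta_0}E\eta).
$$

Maximizing over $\theta_0$ proves Condition 1(ii) with $s=\frac p\pi\sin\frac\pi p$.

For Condition 1(i) we use a piecewise linear version of the classical fact that a closed curve lies in a ball whose radius is a quarter of its length [12]. For $v\in\mathbb C$, let $T(v)$ be the finite nonempty set of vertices of the polyhedron $\{t\in\mathbb R^p_+:Et=v\}$. Define

$$
h(v,a)=\frac p2\min_{t\in T(v)}t^\top a,\qquad m(a)=\frac12\sum_{v\in\{1,-1,\mathrm i,-\mathrm i\}}v\,h(v,a).
$$

The map $m$ is homogeneous, piecewise linear and globally Lipschitz. For $t\in T(v)$ we have $\frac p2t^\top Fc=\langle v,c\rangle$. Hence $h(v,a+Fc)=h(v,a)+\langle v,c\rangle$, and so $m(a+Fc)=m(a)+c$.

Now let $a\succ0$. By linear programming duality, $h(\cdot,a)$ is the support function of the polygon

$$
P=\{c\in\mathbb C:\langle\zeta_k,c\rangle\le pa_k/2,\ k=1,\dots,p\}.
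$$

Thus $m(a)$ is the center of the smallest axis-parallel rectangle containing $P$. Let this rectangle have sides $d_1,d_2$ and diagonal $D$. Since $0\in P$, we have $|m(a)|\le D/2$.

The boundary of $P$ has horizontal variation $2d_1$ and vertical variation $2d_2$. By the triangle inequality, its length is at least $2\sqrt{d_1^2+d_2^2}=2D$. By Cauchy's formula, this length equals $\int_0^{2\pi}h_P(e^{\mathrm i\theta})\,d\theta$. For $0\le\theta\le2\pi/p$, with indices taken modulo $p$, sublinearity gives

$$
h_P(\zeta_ke^{\mathrm i\theta})\le\frac{\sin(2\pi/p-\theta)\,h_P(\zeta_k)+\sin\theta\;h_P(\zeta_{k+1})}{\sin(2\pi/p)} .
$$

Integrating and summing over $k$, we obtain

$$
4|m(a)|\le2D\le2\tan\frac\pi p\sum_kh_P(\zeta_k)\le p\tan\frac\pi p\sum_ka_k .
$$

By continuity, $|m|\le\frac p4\tan\frac\pi p$ on $\Delta$. Given any $r>\frac p4\tan\frac\pi p$, we therefore have $|m|\le r$ on $Z$ when $\varepsilon$ is small. Homogeneity gives Condition 1(i).

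The ratio $r/s$ can thus be any number greater than

$$
\frac{\pi}{4\cos(\pi/p)},
$$

and this bound tends to $\pi/4$ as $p\to\infty$.

**Example 2.** Let $p=5$ and $Z=[-1,1]^5$, so that $g_Z=\|\cdot\|_\infty$. Here

$$
h_{\rm av}(\eta)=\frac2\pi\sum_k|\eta_k|\ge\frac2\pi|E\eta|,
$$

so Condition 1(ii) holds with $s=10/\pi$.

Put $r=5/(\sqrt3\cos(\pi/10))$. Every direction in the plane is within an angle $\pi/10$ of one of the ten numbers $\pm\zeta_k$. Hence

$$
|c|\le\frac{\sqrt3}2\,r\,\|Fc\|_\infty\qquad\text{for all }c\in\mathbb C. \tag{18}
$$

We obtain $m$ from a weighted form of Jung's covering argument; compare the expansion constants of Grünbaum [8]. For $a\in\mathbb R^5$ and $z\in\mathbb C$, let

$$
\Psi(a,z)=\max_{c\in\mathbb C}\big(|z-c|^2-r^2\|a-Fc\|_\infty^2\big).
$$

By (18), the bracket tends to $-\infty$ as $|c|\to\infty$, locally uniformly in $(a,z)$. Thus $\Psi$ is finite and continuous. Also, $\Psi(a,z)-|z|^2$ is convex in $z$. It follows that $\Psi(a,\cdot)$ has a unique minimizer $m(a)$, which depends continuously on $a$. By uniqueness, $m$ is homogeneous and $m(a+Fc)=m(a)+c$.

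The optimality condition and Carathéodory's theorem give $m(a)=\sum_{k=1}^3t_kc_k$, where $t_k\ge0$, $\sum_k t_k=1$, and each $c_k$ attains the maximum defining $\Psi(a,m(a))$. Put $\varphi_k=r\|a-Fc_k\|_\infty$. By (18), $|c_k-c_l|\le\frac{\sqrt3}2(\varphi_k+\varphi_l)$. Therefore

$$
\begin{aligned}
\Psi(a,m(a))+\sum_kt_k\varphi_k^2&=\sum_kt_k|m(a)-c_k|^2=\sum_{k<l}t_kt_l|c_k-c_l|^2\\
&\le\frac34\Big[\sum_kt_k\varphi_k^2+\Big(\sum_kt_k\varphi_k\Big)^2-2\sum_kt_k^2\varphi_k^2\Big]\le\sum_kt_k\varphi_k^2 .
\end{aligned}
$$

The last step uses $\sum t_k^2\varphi_k^2\ge\frac13(\sum t_k\varphi_k)^2$ and $(\sum t_k\varphi_k)^2\le\sum t_k\varphi_k^2$. Hence $\Psi(a,m(a))\le0$. Taking $c=0$ in the definition of $\Psi$ gives $|m(a)|\le r\|a\|_\infty$, so Condition 1(i) holds.

Since $r<3.04$ and $s>3.18$, inequality (15) holds with $\kappa_0=1$ and $\omega=1/5$. Take $\kappa=1$ and $\lambda=\sigma+\mathrm i/5$ with $\sigma>0$ small. By Theorem 7, the system (10) is then a linear plant of order $22$ with a polynomial OCVLF, a linear comparison system and the small control property. It has the unstable fixed mode $\lambda$, so no regular controller stabilizes it.

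## 5. Conclusion

For linear plants, an OCVLF guarantees a linear decentralized dynamic stabilizer after the coupling is scaled by $\sqrt\pi/2$. No larger factor in $(0,1]$ guarantees even a regular one. The singularity at the origin in the feedback laws of [21] therefore cannot be removed in general, and it allows the method to stabilize some plants with unstable oscillatory fixed modes.

Two questions are left open. We do not claim that the sector in Theorem 5(ii) is the largest possible. Also, the sharpness proof uses plants of growing dimension and an asymmetric polytope, so the best constants for a fixed dimension and for polynomial OCVLFs remain to be determined.
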